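# A short convergence proof for the deep cut ellipsoid algorithm

Claude

*Autonomous unpublished manuscript*

Frenk, Gromicho and Zhang proved that the best objective value recorded by their deep cut ellipsoid algorithm converges to the optimum, with an error that is eventually at most a constant times the smallest cut width. Their setting is a finite convex program in dimension at least two, whose starting ball has an optimal solution in its interior and contains a Slater point. This note proves the same theorem, under the same assumptions and with an explicit constant, by following one ball that survives all the cuts made so far. No Lipschitz constants are needed, and the different kinds of cuts are not analyzed separately. The geometric decrease of the cut widths is obtained independently from a one-step bound on the shortest semi-axis of the ellipsoid.

*Key words:* Convex programming, ellipsoid algorithm, deep cuts, rate of convergence.

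## 1. Introduction

The main theorem of Frenk, Gromicho and Zhang [5, Theorem 2.3.2] concerns two sequences generated by the deep cut ellipsoid algorithm. These are the best feasible objective value $l_m$ and the minimum $D_m$ of certain computable quantities attached to the cuts. Under Assumptions 2.2.1 and 2.3.1 below, it states that every infinite run satisfies

$$\lim_{m\to\infty} l_m=f(x^*)\qquad\text{and}\qquad \limsup_{m\to\infty}\frac{l_m-f(x^*)}{D_m}<\infty .$$

A companion result [5, Theorem 2.3.1] shows that $D_m$ decreases geometrically.

Our proof rests on reading $D_m$ as the width of the thinnest cap retained by the algorithm. A single ball, whose radius is eventually proportional to $l_m-f(x^*)$, lies in all these caps. Its volume gives the first conclusion and its diameter gives the second.

Section 2 recalls the algorithm, proves both theorems of [5] under their original numbers, and ends with a comparison with earlier proofs. No lemma of [5] is used, and the required properties of the ellipsoid update are proved as well.

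## 2. The ellipsoid algorithm

We first examine a single cut, then describe the algorithm, and finally prove its convergence.

### 2.1. Overview

The ellipsoid algorithm is due to Yudin and Nemirovsky [13] and to Shor [11], and the deep cuts used here go back to Shor and Gershovich [12]. For its history and the update formulas see [1]. Convergence rates for central cuts were obtained by Goffin [7] and, with constraints, by Lüthi [8].

Throughout, $n\ge 2$, the norm is Euclidean, and

$$a:=1-\frac1{n^2},\qquad b:=\Big(\frac{n+1}{n-1}\Big)^{1/n},\qquad \theta(\alpha):=\frac1{\sqrt{ab}}\Big(\frac{1-\alpha}{1+\alpha}\Big)^{1/(2n)} .$$

Since $(1+\frac1n)^{n+1}>\mathrm e>(1+\frac1{n-1})^{n-1}$ and $(ab)^n$ is the quotient of the two outer terms, we have $ab>1$. Hence $\theta(\alpha)\le 1/\sqrt{ab}<1$ for $0\le\alpha<1$.

For a positive definite matrix $A$ let $E(A;z):=\{x:(x-z)^{\rm t}A^{-1}(x-z)\le1\}$. A cut with normal $d\ne0$ and depth $0\le\alpha<1$ retains the halfspace

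$$H^-:=\{x: d^{\rm t}(x-z)\le-\alpha\gamma\},\qquad \gamma:=\sqrt{d^{\rm t}Ad}.$$

We call $E(A;z)\cap H^-$ the *cap* and $w:=(1-\alpha)\gamma/\|d\|$ the *width* of the cut. The next ellipsoid $E(A_+;z_+)$ is given by

$$z_+:=z-\frac{1+n\alpha}{n+1}\,\frac{Ad}{\gamma},\qquad A_+:=\frac{1-\alpha^2}{a}\Big(A-\frac{2(1+n\alpha)}{(n+1)(1+\alpha)}\,\frac{Add^{\rm t}A}{\gamma^2}\Big).\tag{1}$$

The following facts are standard.

**Lemma 2.1.1.** *The matrix $A_+$ is positive definite, and*

(i) *every ball contained in the cap has diameter at most $w$;*

(ii) *the cap is contained in $E(A_+;z_+)$;*

(iii) $\det(A_+)^{1/(2n)}=\sqrt{1-\alpha^2}\;\theta(\alpha)\,\det(A)^{1/(2n)}$.

**Proof.** Let $T:=A^{1/2}Q$, where $Q$ is orthogonal with first column $A^{1/2}d/\gamma$. Then $TT^{\rm t}=A$, the first column of $T$ is $Ad/\gamma$, and $d^{\rm t}Ty=\gamma y_1$ for all $y$. In the coordinates $x=z+Ty$ the cap is $\{\|y\|\le1,\ -1\le y_1\le-\alpha\}$. It therefore lies between two parallel hyperplanes with normal $d$ whose distance in the original space is $w$. This proves (i).

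Put $p:=n(1-\alpha)/(n+1)$ and $q:=\sqrt{(1-\alpha^2)/a}$. By (1), the new center has coordinates $(p-1,0,\dots,0)$, and

$$A_+=T\,{\rm diag}(p^2,q^2,\dots,q^2)\,T^{\rm t},\qquad \frac{p^2}{q^2}=\frac{(n-1)(1-\alpha)}{(n+1)(1+\alpha)}<1.\tag{2}$$

This gives positive definiteness and (iii). On the cap we have

$$(x-z_+)^{\rm t}A_+^{-1}(x-z_+)\le\frac{(y_1+1-p)^2}{p^2}+\frac{1-y_1^2}{q^2}.$$

The right side is convex in $y_1$ because $p<q$. It equals $1$ at $y_1=-1$ and $n^{-2}+a=1$ at $y_1=-\alpha$. So it is at most $1$ in between, which proves (ii). □

### 2.2. Description of the algorithm

Let $f,g:\mathbb R^n\to\mathbb R$ be convex, and hence continuous. The problem to be solved is

$$\text{(P)}\qquad \inf\{f(x):x\in S\},\qquad S:=\{x:g(x)\le0\}.$$

Several constraints can be combined into one by taking their maximum.

**Assumption 2.2.1.** Problem (P) has an optimal solution $x^*$, and a number $r>\|x^*\|$ is known.

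We write $f^*:=f(x^*)$ and $E_k:=E(A_k;z_k)$. The algorithm of [5] starts from $z_0:=0$ and $A_0:=r^2I$, so that $E_0$ is the closed ball of radius $r$ about the origin. It records

$$l_k:=\min\{f(z_j): j\le k,\ z_j\in S\},$$

with $l_k=+\infty$ until a feasible center appears. This sequence is nonincreasing and bounded below by $f^*$. Step $k$ selects a convex function $\varphi_k$ and a level $c_k\le\varphi_k(z_k)$ as follows.

*Case 1 (norm cut).* If $\|z_k\|\ge r$, then $\varphi_k:=\|\cdot\|$ and $c_k:=r$.

*Case 2 (constraint cut).* If $\|z_k\|<r$ and $z_k\notin S$, then $\varphi_k:=g$ and $c_k:=0$.

*Case 3 (objective cut).* If $\|z_k\|<r$ and $z_k\in S$, then $\varphi_k:=f$ and $c_k:=l_k$.

It then takes a subgradient $d_k\in\partial\varphi_k(z_k)$ and a depth $\alpha_k$ with

$$0\le\alpha_k\le\frac{\varphi_k(z_k)-c_k}{\sqrt{d_k^{\rm t}A_kd_k}},$$

and computes $E_{k+1}$ from (1). The deep cut version uses the upper endpoint and the central cut version uses $\alpha_k=0$. We allow any choice in this interval.

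Let $H_k^-$ and $w_k$ be the halfspace and the width of this cut. By the subgradient inequality, $\varphi_k(x)\le c_k$ implies $d_k^{\rm t}(x-z_k)\le c_k-\varphi_k(z_k)$, and therefore $x\in H_k^-$. Induction on $k$ with Lemma 2.1.1(ii) now gives

$$\{x\in S\cap E_0: f(x)\le l_m\}\subseteq E_k\cap H_k^-\subseteq E_{k+1}\qquad(0\le k\le m).\tag{3}$$

As in [5], an *infinite run* is one in which no stopping rule is applied and $d_k\ne0$, $\alpha_k<1$ for all $k$. The excluded situations solve the problem. Indeed, $d_k=0$ can occur only in Case 3, and then $z_k$ is optimal. Moreover, since $x^*\in E_k\cap H_k^-$, a depth $\alpha_k>1$ is impossible, and $\alpha_k=1$ reduces the cap to the point $x^*$.

### 2.3. Convergence proof

For an infinite run define

$$D_m:=\min_{k\le m}w_k>0,\qquad \pi_m:=\prod_{k<m}\sqrt{1-\alpha_k^2}\le1,\qquad \Theta_m:=\prod_{k<m}\theta(\alpha_k)\le(ab)^{-m/2}.$$

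Our $w_k$ is the quantity $(1-\alpha_k)e_k$ of [5], so $D_m$ has the same meaning as there. Lemma 2.1.1(iii) yields

$$\det(A_m)^{1/(2n)}=r\,\pi_m\Theta_m.\tag{4}$$

We begin with the rate of $D_m$. The proof of the main theorem needs only Lemma 2.1.1(i), (3) and (4), so the reader may also go directly to Assumption 2.3.1.

Let $\mu(A)$ be the shortest semi-axis of $E(A;z)$, that is, the square root of the smallest eigenvalue of $A$.

**Lemma 2.3.1.** *The update* (1) *satisfies*

$$\mu(A_+)\ge\min\Big\{\sqrt{1-\alpha^2}\,\mu(A),\ \frac{w}{n+1}\Big\}.$$

**Proof.** Write a unit vector $v$ as $v=Ty$, with $T$ as in (2). Then $\|y\|^2=v^{\rm t}A^{-1}v$ and $y_1=d^{\rm t}v/\gamma$, and so

$$v^{\rm t}A_+^{-1}v\le\frac{\|y\|^2}{q^2}+\frac{y_1^2}{p^2}=a\,\frac{v^{\rm t}A^{-1}v}{1-\alpha^2}+(1-a)\,\frac{(n+1)^2}{w^2}\,\frac{(d^{\rm t}v)^2}{\|d\|^2}.\tag{5}$$

The right side is at most a convex combination of $(1-\alpha^2)^{-1}\mu(A)^{-2}$ and $(n+1)^2w^{-2}$, and hence at most the larger of these two numbers. Maximizing over $v$ proves the lemma. □

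**Theorem 2.3.1.** *In every infinite run and for every $m\ge0$,*

$$D_m\le(n+1)\,r\,\Theta_{m+1}.$$

*Thus $D_m\to0$ geometrically, at a rate of at least $1/\sqrt{ab}$, and every cut of positive depth improves the bound.*

**Proof.** Fix $m$. We have $\mu(A_0)=r\ge w_0\ge D_m$, and $w_k\ge D_m$ for $k\le m$. By Lemma 2.3.1 and induction,

$$\mu(A_k)\ge\frac{\pi_kD_m}{n+1}\qquad(0\le k\le m+1).$$

The shortest semi-axis does not exceed the geometric mean of all the semi-axes, so (4) gives $\mu(A_{m+1})\le r\pi_{m+1}\Theta_{m+1}$. Comparing the two bounds and canceling $\pi_{m+1}$ completes the proof. □

For the main theorem we need the Slater condition imposed in [5].

**Assumption 2.3.1.** The function $g$ is negative at some point of $E_0$.

The open set $\{g<0\}$ then meets the interior of $E_0$. We may therefore fix a closed ball $K\subseteq S\cap E_0$ of radius $s>0$, and a number $V>0$ such that $f\le f^*+V$ on $K$.

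**Theorem 2.3.2.** *Under Assumptions* 2.2.1 *and* 2.3.1, *every infinite run satisfies*

$$\min\{l_m-f^*,\,V\}\le\frac Vs\,\min\Big\{\frac{D_m}2,\ r\,\pi_{m+1}\Theta_{m+1}\Big\}\qquad(m\ge0).\tag{6}$$

*In particular, $l_m\to f^*$ geometrically, at a rate of at least $1/\sqrt{ab}$, and*

$$\limsup_{m\to\infty}\frac{l_m-f^*}{D_m}\le\frac V{2s}<\infty .$$

**Proof.** Fix $m$, put $t:=\min\{(l_m-f^*)/V,\,1\}$, and consider the ball

$$K_t:=(1-t)x^*+tK,$$

which has radius $ts$. By convexity, $K_t\subseteq S\cap E_0$ and $f\le f^*+tV\le l_m$ on $K_t$. Hence, by (3), it lies in each of the caps of steps $0,\dots,m$ and in $E_{m+1}$.

Comparing its diameter with the widths of the caps gives $2ts\le D_m$, by Lemma 2.1.1(i). Comparing its volume with that of $E_{m+1}$ gives $ts\le r\pi_{m+1}\Theta_{m+1}$, by (4). Together these are (6).

The right side of (6) is at most $(Vr/s)(ab)^{-(m+1)/2}$, which tends to zero. For large $m$ the left side therefore equals $l_m-f^*$, and the remaining claims follow. □

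**Remark.** The proof of Theorem 2.3.1 in [5] contains an explicit estimate whose constant grows more slowly with $n$ than ours. Although it is not part of either theorem, it can also be recovered from (5). Sum (5) over an orthonormal basis and put $\xi_k:=\pi_k^2\,{\rm tr}(A_k^{-1})$. For $k\le m$ this gives $\xi_{k+1}\le a\xi_k+(1-a)(n+1)^2D_m^{-2}$, and hence

$$\frac{n}{r^2\Theta_{m+1}^2}\le\xi_{m+1}\le a^{m+1}\frac n{r^2}+(1-a^{m+1})\frac{(n+1)^2}{D_m^2}.$$

Here the first inequality follows, as in [5], from the arithmetic-geometric mean inequality and (4). Rearranging,

$$D_m^2\le r^2\,\frac{(n+1)^2}{n}\;\frac{a^{-(m+1)}-1}{b^{m+1}\prod_{k=0}^m\big(\frac{1+\alpha_k}{1-\alpha_k}\big)^{1/n}-1},$$

which is half the bound on $D_m^2$ found in [5].

We close by relating these proofs to earlier ones. In [5] the main theorem depends on the rate of $D_m$, which is derived from the Sherman–Morrison formula and a comparison of traces and determinants. The argument then splits $D_m$ into three sequences, one for each kind of cut, and uses Lipschitz constants of $f$ and $g$. It separates the cases $g(x^*)<0$ and $g(x^*)=0$, and settles the latter by contradiction along a subsequence. None of these steps occurs in the proof of Theorem 2.3.2 above.

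Shrinking a feasible set towards $x^*$ and comparing volumes is the classical argument of Yudin and Nemirovsky [13]; for a textbook treatment see [9, Section 3.2]. It is the shortest proof of $l_m\to f^*$ known to us, but a volume comparison alone does not bound the error by $D_m$. The point of this note is that the same shrunken ball does so through its diameter. The full theorem of [5] thus costs only one inequality more than the classical proof of its first conclusion. The closest precedent we know for that inequality is [10, Lemma 2.5], where Rodomanov and Nesterov use an inscribed ball and a bound on the variation of the objective to turn a normalized gap into an error bound. Elementary convergence proofs for deep cuts were also published in [4] and, for quasiconvex location problems, in [6]. We have not had access to the full texts of these two papers and make no detailed comparison with them.

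The idea behind Theorem 2.3.1, that wide cuts keep the smallest eigenvalue from collapsing while the volume falls, was used for central cuts by Cohen, Lobel and Paes Leme [2]. They work with the characteristic polynomial of a rank-one perturbation. Lemma 2.3.1 replaces that analysis by the convex combination (5) and covers every depth $0\le\alpha<1$. Dadush, Végh and Zambelli [3, Section 6.3] also show, for the basic ellipsoid method, that a small volume forces a small width along one of the cut normals.

## References

[1] R.G. Bland, D. Goldfarb and M.J. Todd, "The ellipsoid method: A survey," *Operations Research* 29 (1981) 1039–1091.

[2] M.C. Cohen, I. Lobel and R. Paes Leme, "Feature-based dynamic pricing," *Management Science* 66 (2020) 4921–4943.

[3] D. Dadush, L.A. Végh and G. Zambelli, "On finding exact solutions of linear programs in the oracle model," arXiv:2606.11820 (2026).

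[4] J.B.G. Frenk and J. Gromicho, "An elementary rate of convergence proof for the deep cut ellipsoid algorithm," in: D.-Z. Du, L. Qi and R.S. Womersley, eds., *Recent Advances in Nonsmooth Optimization* (World Scientific, Singapore, 1995) pp. 106–120.

[5] J.B.G. Frenk, J. Gromicho and S. Zhang, "A deep cut ellipsoid algorithm for convex programming: Theory and applications," *Mathematical Programming* 63 (1994) 83–108.

[6] J.B.G. Frenk, J. Gromicho and S. Zhang, "General models in min-max continuous location: Theory and solution techniques," *Journal of Optimization Theory and Applications* 89 (1996) 39–63.

[7] J.L. Goffin, "Convergence rates of the ellipsoid method on general convex functions," *Mathematics of Operations Research* 8 (1983) 135–150.

[8] H.J. Lüthi, "On the solution of variational inequalities by the ellipsoid method," *Mathematics of Operations Research* 10 (1985) 515–522.

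[9] Yu. Nesterov, *Lectures on Convex Optimization* (Springer, Cham, 2nd ed., 2018).

[10] A. Rodomanov and Yu. Nesterov, "Subgradient ellipsoid method for nonsmooth convex problems," arXiv:2106.13340 (2021).

[11] N.Z. Shor, "Cut-off method with space extension in convex programming problems," *Cybernetics* 13 (1977) 94–96.

[12] N.Z. Shor and V.I. Gershovich, "Family of algorithms for solving convex programming problems," *Cybernetics* 15 (1979) 502–508.

[13] D.B. Yudin and A.S. Nemirovsky, "Informational complexity and efficient methods for the solution of convex extremal problems," *Ekonomika i Matematicheskie Metody* 12 (1976) 357–369. [In Russian.]
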